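# The complexity of gain–loss pricing in multi-period incomplete markets

Claude

*Autonomous unpublished manuscript*

**Abstract** Gain–loss price bounds are the values of linear programs whose size is exponential in the number $T$ of trading dates. We ask how much of the scenario tree must be inspected to approximate them. Suppose that the trial measures are martingale measures and that the pay-off and the floors are bounded. Fix the number of trial measures, the branching of the tree and the additive accuracy. For every loss aversion parameter $\lambda$, a randomized algorithm then approximates the bounds from a number of nodes that is polynomial in $T$. It allows any number of assets and needs neither a Markov structure nor a bound on the holdings. On trees with four or more branches, the best possible degree of this polynomial is $(\log\lambda)^{1+o(1)}$. The degree must also grow as the accuracy improves, so no fully polynomial scheme exists in this query model. Hedging under expected shortfall obeys the same logarithmic law. If one trial measure is not a martingale measure, exponentially many queries can be necessary. In arbitrage-free markets a polynomial bound is restored when some nearly optimal hedge has a bounded hedging error.

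**Keywords** Incomplete markets · Acceptability · Gain–loss ratio · Martingale measure · Nested simulation · Query complexity

## 1 Introduction

This paper is about the cost of computing price bounds in incomplete markets with many trading dates. No-arbitrage bounds are often too wide to be useful. Bernardo and Ledoit (2000) narrowed them by excluding investments whose expected gain exceeds $\lambda$ times their expected loss. Carr et al. (2001) instead tested a position against floors under several trial measures, and Larsen et al. (2005) described the positions from which one can trade so as to pass those tests. Pınar (2011) combined the two criteria on a scenario tree and showed that the resulting bounds are values of linear programs.

Computability is a main argument for this approach. Discrete time is also its natural setting, since the best gain–loss ratio is infinite in the usual continuous-time models (Biagini and Pınar 2013). But the linear programs have a variable for every path. With four branches and a year of daily trading there are about $4^{250}$ paths. It is therefore natural to ask whether gain–loss bounds can be computed at all for long horizons, and how the answer depends on $\lambda$.

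Existing methods do not settle this. The standard sample size bounds for multistage stochastic programs are exponential in $T$ (Shapiro 2006). Dual dynamic programming can avoid that dependence, but it uses stagewise independence and a state of small dimension (Leclère 2026). Pal (2006) gave a Monte Carlo method for the linear criterion $\lambda=1$ with bounded holdings.

The closest results allow arbitrary path dependence. Chen and Goldberg (2018) solve bounded optimal stopping problems to accuracy $\varepsilon$ with $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$ simulations. Cetin et al. (2025) and Zhang and Jaillet (2025) treat packing problems and convex multistage problems with bounded decisions. Their methods are efficient when an error $\varepsilon T$ is allowed, but their bounds are exponential in $T$ at a fixed total error. A price needs a fixed total error, and the holdings of a hedger have no a priori bound.

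We answer the question when the trial measures are martingale measures. Examples are a Bernardo–Ledoit benchmark that prices the traded assets correctly, and the risk-neutral measures of competing volatility models. At fixed accuracy, the number of nodes that must be inspected in the worst case lies between

$$T^{\,\Omega(\log\lambda/\log\log\lambda)}\qquad\text{and}\qquad T^{\,O(\log\lambda)} .$$

Thus loss aversion governs the difficulty of the problem. The degree in the upper bound does not depend on the number of assets, on the number of trial measures, or on how small the transition probabilities are.

The upper bound uses multiplicative weights (Freund and Schapire 1997), entropy projections (Csiszár 1975), and the evaluation of iterates on demand, as in the three papers just discussed. Its new element is a forward sweep that imposes the martingale and density constraints one node at a time, discarding probability mass as it goes. The discarded mass pays for the multipliers of the density constraints. As a result, the depth of nested simulation does not depend on $T$.

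The lower bound hides whether a risk can be hedged, and nests this device many times. Its proof simulates a block without knowing the block's type. That idea comes from composition theorems in query complexity (Gavinsky et al. 2019; Ben-David and Blais 2020).

Section 2 fixes the model and Sect. 3 states the main result. The upper and lower bounds are proved in Sects. 4 and 5. Section 6 specializes to expected shortfall, and Sect. 7 treats trial measures that are not martingale measures.

## 2 Preliminaries

We use the scenario tree model of King (2002) and Pınar (2011). The tree has root $0$ and depth $T$. Every non-leaf node $n$ has a set $\mathcal C(n)$ of at most $B$ children, and leaves are denoted by $\omega$. For a measure $P$ on the leaves, $P(n)$ is the mass below $n$ and $P(m|n)=P(m)/P(n)$. Inequalities between measures hold leaf by leaf.

The discounted prices of the risky assets at $n$ form a vector $S_n$, and $\Delta S_m=S_m-S_n$ for $m\in\mathcal C(n)$. A strategy $\pi$ assigns a vector of holdings to every non-leaf node. Its gain along the path $n_0,\dots,n_T=\omega$ is

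$$G^\pi(\omega)=\sum_{t<T}\pi_{n_t}\cdot\Delta S_{n_{t+1}} .$$

A probability measure $Q$ is a martingale measure if $\sum_{m\in\mathcal C(n)}Q(m)\Delta S_m=0$ at every non-leaf node. We write $\mathcal M$ for the set of these measures. If $Q\in\mathcal M$, then $E_Q[G^\pi]=0$ for every $\pi$.

We are given trial probability measures $P^1,\dots,P^d$, which need not be equivalent, floors $f^i\in[-1,1]$, a parameter $\lambda\ge1$, and a claim $C$ with values in $[0,1]$. Other bounded data are brought to this form by translating the claim and changing the monetary unit. The least capital from which the writer can trade to acceptability is

$$\xi(C)=\inf\Big\{x:\ \exists\pi\ \ E_{P^i}\big[(x+G^\pi-C)_+-\lambda(x+G^\pi-C)_-\big]\ge f^i\ \ \forall i\Big\}. \tag{1}$$

For $\alpha\in\mathbb R^d_+$ put $P^\alpha=\sum_i\alpha_iP^i$. Linear programming duality gives

$$\xi(C)=\max\big\{\alpha\cdot f+E_Q[C]:\ \alpha\ge0,\ Q\in\mathcal M,\ P^\alpha\le Q\le\lambda P^\alpha\big\}, \tag{2}$$

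where the maximum of the empty set is $-\infty$. This is the program $D_{\rm price}$ of Pınar (2011, Sect. 7). The writer's price is $\xi(C)-\xi(0)$ and the buyer's price is $\xi(0)+1-\xi(1-C)$, so it suffices to compute $\xi$.

An algorithm knows $T,B,d,\lambda$ and $f$, and learns the market by *queries*. A query names a node by its path from the root. At a non-leaf node it returns the children, their price increments, and their transition probabilities under each trial measure. At a leaf it returns the pay-off. Thus each one-period submarket is available explicitly, which is more than a pure path simulator provides.

Our lower bounds count only queries. Our upper bounds count *steps*. A step is a query, a random draw, a table look-up, elementary arithmetic on the data of one node, or the exact solution of the one-period convex program (4) below, which has at most $B$ variables. We do not study bit complexity. The symbol $\mathbf E$ denotes expectation over the randomness of an algorithm or of a construction.

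## 3 The main result

Fix $B\ge4$ and $d\ge1$, and consider all the markets of Sect. 2 in which

$$P^1,\dots,P^d\in\mathcal M. \tag{3}$$

Let $N(T,\lambda,\varepsilon)$ be the least worst-case number of queries with which a randomized algorithm finds $\xi(C)$ to within $\varepsilon$, with probability at least $2/3$, in every such market. Define the horizon exponent

$$\kappa(\lambda,\varepsilon)=\limsup_{T\to\infty}\frac{\log N(T,\lambda,\varepsilon)}{\log T}.$$

**Theorem 1** *There are absolute constants $c_0,c_1>0$ such that the following statements hold for $0<\varepsilon\le1/3$.*

(i) *For all $T$ and $\lambda\ge1$,*
$$N(T,\lambda,\varepsilon)\le (d/\varepsilon)^{c_1d}\,(BT/\varepsilon)^{c_1\varepsilon^{-2}\log(\lambda/\varepsilon)} .$$
*The same bound holds for the number of steps.*

(ii) *If $k\ge1$ is an integer, $\lambda\ge10(20k)^k$ and $c_0T\ge k^{23}$, then*
$$N(T,\lambda,\varepsilon)\ge\tfrac13\big(c_0T/k^{23}\big)^{k/4}.$$

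(iii) *For every fixed $\lambda>1$, $\ \kappa(\lambda,\varepsilon)\ge\frac18\log_2(1/\varepsilon)-O(1)$ as $\varepsilon\to0$.*

*The lower bounds hold already for one risky asset, one trial measure and a zero floor.*

**Corollary 1** *Under (3), and for fixed $\varepsilon\le1/3$,*
$$\kappa(\lambda,\varepsilon)=(\log\lambda)^{1+o(1)}\qquad(\lambda\to\infty).$$
*For a sequence $(\lambda_T)$, the number $N(T,\lambda_T,\varepsilon)$ is polynomially bounded in $T$ if and only if $(\lambda_T)$ is bounded. There is no $\lambda>1$ for which $N(T,\lambda,\varepsilon)$ is bounded by a polynomial in $T$ and $1/\varepsilon$.*

*Proof* The largest $k$ with $10(20k)^k\le\lambda$ is asymptotic to $\log\lambda/\log\log\lambda$. The first two assertions therefore follow from (i) and (ii). The last follows from (iii). □

We begin the proof by reducing (2) to a problem with one measure and one density constraint. For $P\in\mathcal M$ and $b\ge1$ let

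$$V_b(P)=\max\{E_Q[C]:\ Q\in\mathcal M,\ Q\le bP\}.$$

The next formula is a hedged form of the representation of an expectile by the mean and the expected shortfall (Bellini et al. 2014).

**Proposition 1** *Under (3), $\xi(C)=\sup\Psi(w,b)$ over probability vectors $w\in\mathbb R^d_+$ and $b\ge1$, where*
$$\Psi(w,b)=a\,A(w)+(1-a)V_b(P^w),\qquad A(w)=w\cdot f+E_{P^w}[C],\qquad a=\frac{b}{b+\lambda-1}.$$

*Proof* A feasible $\alpha$ in (2) has the form $aw$ with $1/\lambda\le a\le1$. Suppose $a<1$. The constraints then say that $Q=aP^w+(1-a)Q'$, where $Q'\in\mathcal M$ and $Q'\le bP^w$ for $b=a(\lambda-1)/(1-a)$. As $a$ runs through $[1/\lambda,1)$, $b$ runs through $[1,\infty)$. If $a=1$, then $Q=P^w$ and the objective is $A(w)=\lim_{b\to\infty}\Psi(w,b)$. □

## 4 Pricing under a cap on the density

Fix $P\in\mathcal M$ and $b\ge1$, and delete the nodes of $P$-probability zero. Define

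$$\rho_b(X)=\max\{E_Q[X]:\ Q\text{ a probability measure},\ Q\le bP\}.$$

This is the expected shortfall of the loss $X$ at tail probability $1/b$. It is monotone, subadditive and positively homogeneous, and $\rho_b(X+c)=\rho_b(X)+c$. Clearly $V_b(P)\le\rho_b(C-G^\pi)$ for every $\pi$.

**Proposition 2** *Let $0<\delta\le1/2$. There is a randomized procedure that takes $(BT/\delta)^{O(\delta^{-2}\log(2b))}$ steps and returns $Z\in[0,1]$ with*
$$V_b(P)-\delta\le\mathbf E Z\le V_b(P).$$
*It also defines a random strategy $\pi$ with $\mathbf E\,\rho_b(C-G^\pi)\le V_b(P)+\delta$. The holdings of $\pi$ along any path can be computed, as the path unfolds, within the same bound on the number of steps.*

The procedure alternates two operations. We first describe them on the whole tree. We then show that only a small part of the tree has to be evaluated.

**The sweep.** Let $R$ be a strictly positive probability measure, not necessarily in $\mathcal M$. Put $y_0=1$. Given $y_n>0$, set $z_m=y_nR(m|n)$ and let $(y_m)_{m\in\mathcal C(n)}$ solve

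$$\min\ \sum_m y_m\Big(\log\frac{y_m}{z_m}-1\Big)\quad\text{s.t.}\quad\sum_m y_m\Delta S_m=0,\quad 0\le y_m\le bP(m). \tag{4}$$

The strictly positive vector $(bP(m))_m$ is feasible, and $y\log y$ has derivative $-\infty$ at zero. Hence the unique minimizer is strictly positive. The constraints are linear, so there are multipliers $\gamma_n$ and $\beta_m\ge0$ such that

$$\log(y_m/z_m)=-\gamma_n\cdot\Delta S_m-\beta_m,\qquad \beta_m\,(bP(m)-y_m)=0. \tag{5}$$

We select them by a fixed rule. Let $\bar\beta(\omega)$ be the sum of the $\beta_m$ along the path to $\omega$. Put

$$\mu=\sum_\omega y_\omega,\qquad v=\sum_\omega y_\omega C(\omega).$$

Finally, let $Q\in\mathcal M$ have the transition probabilities $y_m/\sum_{m'\in\mathcal C(n)}y_{m'}$, and put $s(\omega)=y_\omega/Q(\omega)$.

**Lemma 1** *We have $0<s\le1$ and*
$$\log y_\omega=\log R(\omega)-G^\gamma(\omega)-\bar\beta(\omega),\qquad \rho_b(\bar\beta)\le1-\mu,\qquad v\le V_b(P).$$

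*Proof* The identity is the sum of (5) along a path. Next, multiply the first equation in (5) by $y_m$ and sum over $\mathcal C(n)$. The martingale constraint, complementarity and the inequality $\log t\le t-1$ give

$$0\le b\sum_mP(m)\beta_m=\sum_m y_m\log\frac{z_m}{y_m}\le y_n-\sum_m y_m. \tag{6}$$

Now $s$ is the product along a path of the ratios $\sum_m y_m/y_n$, so $s\le1$. Summing (6) over all non-leaf nodes gives $bE_P[\bar\beta]\le1-\mu$. Since $\bar\beta\ge0$, we have $\rho_b(\bar\beta)\le bE_P[\bar\beta]$.

For the last inequality we construct $Q'\in\mathcal M$ with $y_n\le Q'(n)\le bP(n)$ at every node. Start from $Q'(0)=1$. If the bounds hold at $n$, then by (6) the number $Q'(n)$ lies between the total masses of the vectors $(y_m)_m$ and $(bP(m))_m$. Let $(Q'(m))_m$ be a convex combination of these two vectors with total mass $Q'(n)$. Both vectors satisfy the martingale constraint, so the combination does too. As $C\ge0$, we obtain $v\le E_{Q'}[C]\le V_b(P)$. □

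**The tilt.** Fix $0<\theta\le1/2$ and put $M=\lceil4T/\theta^6\rceil$. Let $Q$ be a strictly positive probability measure and let $\varphi$ be a function on the leaves with values in $[\theta^2,2]$. For every node $m\ne0$, independently, draw $M$ independent continuations of $m$ under $Q$. Let $\hat h_m$ be the average of $\varphi$ over them. The tilt of $Q$ by $\varphi$ is the random probability measure $R$ with

$$R(m|n)=\frac{Q(m|n)\,\hat h_m}{\sum_{m'\in\mathcal C(n)}Q(m'|n)\,\hat h_{m'}} .$$

**Lemma 2** *For every leaf $\omega$,*
$$R(\omega)=\frac{Q(\omega)\varphi(\omega)}{E_Q[\varphi]}\,e^{-\nu(\omega)},\qquad\text{where}\quad\mathbf E\,e^{\nu(\omega)}\le e^{\theta^2}.$$

*Proof* Put $h_m=E_Q[\varphi\,|\,m]$ and $W_m=\hat h_m/h_m$. For $m\in\mathcal C(n)$ put $u_m=Q(m|n)h_m/h_n$, so that $\sum_{m\in\mathcal C(n)}u_m=1$. Telescoping gives the stated formula with

$$e^{\nu(\omega)}=\prod_{t<T}\frac{\sum_{m\in\mathcal C(n_t)}u_mW_m}{W_{n_{t+1}}}.$$

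The $W_m$ are independent and have mean one. Hence the factors are independent, and the factor with denominator $W_m$ has mean $u_m+(1-u_m)\mathbf E[1/W_m]\le\mathbf E[1/W_m]$.

We have $W_m\ge\theta^2/2$. Since $\varphi^2\le2\varphi$, we also have $\operatorname{Var}W_m\le2/(\theta^2M)$. The identity $1/W=2-W+(1-W)^2/W$ now gives

$$\mathbf E[1/W_m]\le1+\frac4{\theta^4M}\le1+\frac{\theta^2}T .$$

Multiplying the $T$ bounds proves the lemma. □

*Proof of Proposition 2* Put $\theta=\delta/5$, $K=\lceil\theta^{-2}\log(2b)\rceil$ and $R_1=P$. In round $k=1,\dots,K$, sweep $R_k$ and attach the index $k$ to the resulting objects. Then let $R_{k+1}$ be the tilt of $Q_k$ by

$$\varphi_k=s_k(1+\theta C)+\theta^2\in[\theta^2,2],$$

using fresh random numbers.

We have $Q_k(\omega)\varphi_k(\omega)\ge y^k_\omega(1+\theta C(\omega))$ and $E_{Q_k}[\varphi_k]=\mu_k+\theta v_k+\theta^2$. Apply Lemmas 1 and 2, together with $\log(1+\theta C)\ge\theta C-\theta^2/2$ and $\log t\le t-1$. At every leaf,

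$$\log\frac{R_{k+1}}{R_k}\ \ge\ \theta C-G^{\gamma_k}-\bar\beta_k+(1-\mu_k)-\theta v_k-\tfrac32\theta^2-\nu_k .$$

Put $\pi=(\theta K)^{-1}\sum_k\gamma_k$ and $\bar v=K^{-1}\sum_kv_k$. Summing over $k$ gives

$$\theta K\big(C-G^\pi-\bar v-\tfrac32\theta\big)\le\log\frac{R_{K+1}}P+\sum_k\nu_k+\sum_k\big(\bar\beta_k-(1-\mu_k)\big). \tag{7}$$

Apply $\rho_b$ to (7) and use subadditivity. By Lemma 1, each term of the last sum contributes at most zero. Jensen's inequality gives $\rho_b(X)\le\log b+\log E_P[e^X]$, so the first term contributes at most $\log b$. By Lemma 2 and successive conditioning on the rounds, $\mathbf E\exp(\sum_k\nu_k(\omega))\le e^{K\theta^2}$ at every leaf. A second use of Jensen's inequality gives $\mathbf E\,\rho_b(\sum_k\nu_k)\le\log b+K\theta^2$. Therefore

$$\mathbf E\big[\rho_b(C-G^\pi)-\bar v\big]\le\tfrac52\theta+\frac{2\log b}{\theta K}\le\delta .$$

For every outcome of the random numbers we also have $\bar v\le V_b(P)\le\rho_b(C-G^\pi)$. To produce the output, choose $k$ uniformly, draw $\omega$ from $Q_k$, and return $Z=s_k(\omega)C(\omega)$. Then $\mathbf EZ=\mathbf E\bar v$, which proves both accuracy statements.

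It remains to count steps. We compute a quantity only when it is first needed, and then store it. The random numbers attached to different pairs (round, node) are independent, so this does not change any distribution.

Let $t_k$ bound the cost of performing the $k$th sweep along one path, each step of which is either prescribed or drawn from $Q_k$. At node $n$ the sweep needs only $y^k_n$, the local market data and $R_k(\cdot|n)$. Thus $t_1=O(T)$. To obtain $R_{k+1}(\cdot|n)$ it suffices to perform the $k$th sweep along at most $BM$ paths through $n$. Hence $t_{k+1}=O(TBM\,t_k)$, and $\sum_{k\le K}t_k\le(BT/\delta)^{O(K)}$. This covers both the computation of $Z$ and that of $\pi$ along a path. □

*Proof of Theorem 1(i)* Put $\delta=\varepsilon/12$. We discretize the supremum in Proposition 1, using $|A(w)-V_b(P^w)|\le2$.

If $b\ge\lambda/\delta$, then $1-a\le\delta$, and so $|\Psi(w,b)-A(w)|\le2\delta$. Restricting to $b\le\lambda/\delta$ therefore loses at most $4\delta$.

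Given $w$, round the coordinates of $(1-\delta)w$ up to multiples of $1/\lceil d/\delta\rceil$, and add the missing mass to the first coordinate. The resulting probability vector $w'$ satisfies $w'\ge(1-\delta)w$ and $\|w'-w\|_1\le2\delta$. Let $b'$ be an integer power of $(1-\delta)^{-1}$ in the interval $[b/(1-\delta),\,b/(1-\delta)^2]$.

Then $b'P^{w'}\ge bP^w$, so $V_{b'}(P^{w'})\ge V_b(P^w)$. Moreover $|A(w')-A(w)|\le4\delta$. The weight $a$ changes by at most $\delta$, because $da/d\log b=a(1-a)\le1/4$. Hence $\Psi(w',b')\ge\Psi(w,b)-6\delta$.

The maximum of $\Psi$ over this grid is thus within $10\delta$ of $\xi(C)$. The grid has $(d/\varepsilon)^{O(d)}\log(\lambda/\varepsilon)$ points, and $b'\le2\lambda/\delta$ at each of them. The transition probabilities of $P^{w'}$ are obtained by carrying the $d$ numbers $P^i(n)$ along each path.

At every grid point, estimate $A(w')$ by ordinary simulation and $V_{b'}(P^{w'})$ by averaging independent runs of Proposition 2. By Hoeffding's inequality, a number of runs of order $\delta^{-2}$ times the logarithm of the grid size makes all estimates accurate to $2\delta$ with probability at least $2/3$. Return the largest resulting estimate of $\Psi$. □

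## 5 Claims that are hard to price

In the market of this section, each node has four children, indexed by $(x_0,x_1)\in\{-1,1\}^2$. They are equally likely under the only trial measure $P$, and the floor is zero. The asset starts at $T+1$ and moves by $x_0$. A measure is thus a martingale measure exactly when $x_0$ is conditionally fair at each node that it charges. The coin $x_1$ cannot be traded. The algorithm may know all of this, and only the pay-off is hidden.

Fix $p\in(0,1/2]$, $\eta\in(0,1/6)$ and an integer $L\ge1440\,\eta^{-11}$. Put $\tau=(10\log(1/\eta)/L)^{1/2}$, so that $\tau\le1/2$. A sequence of signs $e_1,\dots,e_L$ defines a *score* in $(0,1)$ by

$$Y_0=p,\qquad Y_t=Y_{t-1}+\tau e_tY_{t-1}(1-Y_{t-1}). \tag{8}$$

The score ends close to $0$ or $1$, although for large $L$ no single sign has much influence on it.

**Lemma 3** (a) *For independent fair signs, $\mathbf EY_L=p$ and $\mathbf E[Y_L(1-Y_L)]\le\eta$.*

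(b) *Changing one sign in any sequence changes $Y_L$ by at most $\tau\eta^{-5}$.*

*Proof* One step multiplies $Y$ by $F=1+\tau e(1-Y)$ and multiplies $1-Y$ by $F'=1-\tau eY$. We have $F-F'=\tau e$ and $F+F'\le5/2$. One of the two factors is at least $1$ and the other is at least $1/2$.

(a) The score is a martingale. Furthermore,

$$\sqrt{FF'}=\frac{F+F'}2-\frac{\tau^2}{2(\sqrt F+\sqrt{F'})^2}\le\frac{F+F'}2-\frac{\tau^2}{10},$$

and $(F+F')/2$ has conditional mean one. Hence

$$\mathbf E[Y_L(1-Y_L)]\le\mathbf E\sqrt{Y_L(1-Y_L)}\le e^{-L\tau^2/10}=\eta .$$

(b) In the coordinate $\log(Y/(1-Y))$, one step adds $\log(F/F')$, which has absolute value at most $2\tau$. In the same coordinate, the derivative of the step is

$$1+\frac{\tau^2Y(1-Y)}{FF'}\in[1,\,1+\tau^2/2].$$

Changing one sign therefore changes the final log-odds by at most $4\tau e^{L\tau^2/2}=4\tau\eta^{-5}$. The map from log-odds to scores has Lipschitz constant $1/4$. □

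A *block* is a subtree of depth $L$, and its terminal nodes are called *exits*. It has a type $j\in\{0,1\}$, a sign $\sigma_n$ at every other node, and a threshold $U\in[1/3,2/3]$ at every exit. Along each path of the block, run (8) with the sign $\sigma_nx_j$ at node $n$. The *label* of an exit is $1$ if $U\le Y_L$, and $0$ otherwise. The score is therefore driven by the traded coin in a block of type $0$, and by the untraded coin in a block of type $1$.

Stack $k$ generations of blocks. The first generation is a single block, whose type we call the *root type*. Each exit of the first $k-1$ generations starts a new block, whose type is the label of that exit. The claim $C$ is the label of the exit of generation $k$. If $kL<T$, we append periods in which nothing happens.

**Lemma 4** *For all signs and thresholds the following statements hold.*

(a) $|E_P[C]-p|\le3\eta$.

(b) *If the root type is $0$, then $E_Q[C]\le1-(1-p-3\eta)^k$ for every $Q\in\mathcal M$.*

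(c) *If the root type is $1$, then some $Q\in\mathcal M$ satisfies $Q\le p^{-k}P$ and $E_Q[C]\ge1-3k\eta/p$.*

*Proof* Label $1$ implies $Y_L\ge1/3$, and label $0$ implies $Y_L\le2/3$. In both cases

$$|\text{label}-Y_L|\le3Y_L(1-Y_L). \tag{9}$$

Under $P$, the signs $\sigma_nx_j$ met along a path are independent and fair. Lemma 3(a) and (9), applied in the last generation, give (a).

In a block of type $0$, these signs are independent and fair under every martingale measure. The exit therefore has label $0$ with conditional probability at least $1-p-3\eta$. Repeating this $k$ times gives (b).

For (c), let $Q$ have the transition probabilities of $P$ in blocks of type $0$. In blocks of type $1$, give the child $(x_0,x_1)$ of $n$ the probability $\frac14(1+\tau\sigma_nx_1(1-Y))$, where $Y$ is the score at $n$. The coin $x_0$ remains fair, so $Q\in\mathcal M$. A block of type $1$ contributes the factor $Y_L/p\le1/p$ to $dQ/dP$. By (9), its exit has label $0$ with conditional $Q$-probability $E_P[Y_L1_{\{\text{label}=0\}}]/p\le3\eta/p$. A union bound over the generations completes the proof. □

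Now choose the root type, all signs and all thresholds independently and uniformly.

**Lemma 5** *An algorithm that finds the root type with probability at least $2/3$ makes, in expectation, at least $\frac13(\eta^{11}L/1440)^{k/4}$ pay-off queries.*

*Proof* Put $\zeta=3\tau\eta^{-5}$. We first build a simulator that answers adaptive requests for the exit labels of one block, but seldom asks for the type of the block.

The simulator keeps two systems of signs, $\sigma^0$ and $\sigma^1$. Suppose a requested path is the first to pass through the node $n$, and leaves it by the child $(x_0,x_1)$. The simulator draws a fresh fair sign $e$ and sets

$$\sigma^0_n=ex_0,\qquad\sigma^1_n=ex_1 .$$

At a new exit it draws a fresh threshold and computes two labels, the $j$th from the signs $\sigma^j_nx_j$. If the labels agree, it returns their common value. Otherwise it asks for the type $j$, unless it already knows it, and returns the $j$th label. Repeated requests are answered from memory.

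If the true type is $j$, the answer is always the $j$th label. Each $\sigma^j_n$ is fair and independent of everything that precedes its creation. The answers therefore have exactly the law of those of a random block of type $j$.

Consider the $i$th distinct exit requested. The signs $\sigma^0_nx_0$ and $\sigma^1_nx_1$ on its path can differ only at a node where it separates from the first path that visited that node. It separates from each earlier path only once, so there are at most $i-1$ such nodes. The fresh threshold has density $3$. By Lemma 3(b), the two labels disagree with conditional probability at most $\zeta(i-1)$.

Let $D$ be the total number of distinct exits requested, and put $r=\zeta^{-1/2}$. The probability that the simulator asks for the type is at most

$$\Pr(D>r)+\sum_{i\le r}\zeta(i-1)\Pr(D\ge i)\le(r^{-1}+\zeta r)\,\mathbf ED=2\sqrt\zeta\;\mathbf ED. \tag{10}$$

Now take an algorithm that queries exit labels of generation $g$. Given their types, the blocks of that generation are independent of each other and of the earlier generations. Replace each of them by an independent simulator. This produces an algorithm that queries only their types, which are the exit labels of generation $g-1$, or the root type if $g=1$. The joint law of the output and the root type is unchanged. By (10), summed over the blocks, the expected number of queries is multiplied by at most $2\sqrt\zeta$.

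Suppose that the original algorithm makes $q$ queries in expectation. After $k$ replacements we have an algorithm that looks at the root type with probability at most $(2\sqrt\zeta)^kq$, and otherwise has no information about it. Its success probability is at most $\frac12+\frac12(2\sqrt\zeta)^kq$. Hence $q\ge\frac13(16\zeta^2)^{-k/4}$. Finally,

$$16\zeta^2=\frac{1440\log(1/\eta)}{\eta^{10}L}\le\frac{1440}{\eta^{11}L}.\qquad\square$$

*Proof of Theorem 1(ii)* Take $p=1/(20k)$, $\eta=p^2/3$, $L=\lfloor T/k\rfloor$ and $c_0=(2880\cdot1200^{11})^{-1}$. Then $\eta^{11}L/1440\ge c_0T/k^{23}\ge1$.

If the root type is $0$, then (2) and Lemma 4(b) give $\xi(C)\le k(p+p^2)<0.06$.

If the root type is $1$, take $Q$ from Lemma 4(c), for which $E_Q[C]\ge0.95$. The martingale measure $\frac1{10}P+\frac9{10}Q$ lies between $\frac1{10}P$ and $\frac\lambda{10}P$. Hence $\xi(C)\ge0.855$.

An estimate of $\xi(C)$ with error at most $1/3$ therefore reveals the root type, and Lemma 5 applies. □

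*Proof of Theorem 1(iii)* Fix $\lambda>1$ and an integer $k\ge2$ with $4^k\ge\lambda$. Put

$$p=\tfrac12,\quad h=2^{-k},\quad\Gamma=\frac{(\lambda-1)h^2}{16\lambda},\quad\eta=\frac\Gamma6,\quad x^*=1-\frac h2,\quad c=x^*+\frac{x^*-1/2}\lambda .$$

Then $x^*+\Gamma\le c\le3/2$ and $(k+1)\Gamma\le h/4$.

Add an initial period with two equally likely branches and no price change. The first branch leads to the construction above, with $L=\lfloor(T-1)/k\rfloor$ and $T$ large. The second leads to the constant pay-off $c$. Call the resulting claim $C'$. On the first branch, define

$$\Phi(x)=\min_\pi E_P[(C-x-G^\pi)_+].$$

Use $w_+-\lambda w_-=w-(\lambda-1)w_-$ and the fact that gains have mean zero. By (1), a capital $x\le c$ is sufficient for $C'$ if and only if

$$(1+\lambda)(x-x^*)+\tfrac12-E_P[C]\ \ge\ (\lambda-1)\Phi(x). \tag{11}$$

By Lemma 4(a), $|\frac12-E_P[C]|\le\Gamma/2$.

Suppose that the root type is $0$. Lemma 4(b) gives $E_Q[C]\le1-h(1-\Gamma)^k\le x^*$ for all $Q\in\mathcal M$. By the superhedging theorem, the maximum of these expectations is the least cost of dominating $C$ (Föllmer and Schied 2004, Chap. 7). Hence $\Phi(x)=0$ for $x\ge x^*$, and (11) holds at $x=x^*+\Gamma/2$.

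Suppose that the root type is $1$. The measure $Q$ of Lemma 4(c) satisfies $hQ\le P$, so

$$\Phi(x^*+\Gamma)\ge h\big(E_Q[C]-x^*-\Gamma\big)\ge h\big(h/2-(k+1)\Gamma\big)\ge h^2/4 .$$

At $x=x^*+\Gamma$ the right side of (11) is thus at least $4\lambda\Gamma$, while the left side is at most $(\lambda+3/2)\Gamma$. Hence $\xi(C')>x^*+\Gamma$.

The claim $C'/2$ takes values in $[0,1]$, and $\xi(C'/2)=\xi(C')/2$ because the floor is zero. Its values for the two root types are separated by more than $\Gamma/4$. By Lemma 5, $\kappa(\lambda,\varepsilon)\ge k/4$ whenever

$$\varepsilon\le\frac\Gamma8=\frac{\lambda-1}{128\lambda}\,4^{-k}.$$

Taking the largest such $k$ proves (iii). □

## 6 The expected shortfall risk measure

Sections 4 and 5 also determine the cost of hedging under expected shortfall. Here the confidence level plays the part of the loss aversion.

**Corollary 2** *Fix $B\ge4$ and $\varepsilon\le1/3$. Consider markets with $P\in\mathcal M$ and $0\le C\le1$, and the problem of finding $\inf_\pi\rho_b(C-G^\pi)$ to within $\varepsilon$. As $b\to\infty$, its horizon exponent lies between $(\frac14-o(1))\log b/\log\log b$ and $O(\varepsilon^{-2}\log b)$. Within the upper bound one can also implement a randomized hedge whose expected suboptimality is at most $\varepsilon$.*

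*Proof* Letting $\delta\to0$ in Proposition 2 shows that the infimum equals $V_b(P)$. That proposition and averaging give the upper bound and the hedge. For the lower bound, use the parameters from the proof of Theorem 1(ii) with $(20k)^k\le b$. Lemma 4 gives $V_b(P)<0.06$ for root type $0$ and $V_b(P)\ge0.95$ for root type $1$. Now apply Lemma 5. □

## 7 Stress measures

A stress measure in the sense of Carr et al. (2001) need not be a martingale measure. Assumption (3) cannot simply be dropped, because a very large bet at a single unlikely node can defeat such a test.

**Proposition 3** *Let $\lambda=2$, $d=2$ and $f=0$, and let the two trial measures be equivalent. If only $P^1$ is required to be a martingale measure, then finding $\xi(C)$ to within $1/3$ with probability $2/3$ requires at least $2^{T-2}/3$ queries in the worst case, for $T\ge2$.*

*Proof* The first period has two branches and no price change. The first branch has probability $1/20$ under $P^1$ and $19/20$ under $P^2$, and $C$ is its indicator. In each later period the price moves by $\pm1$, with equal probabilities under both measures. Taking $\alpha=(0,1)$ and $Q=P^2$ in (2) gives $\xi(C)\ge19/20$.

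Now choose one of the $2^{T-2}$ nodes at time $T-1$ in the first branch. At this node, change the $P^2$-probability of an upward move to $9/10$. For a feasible pair $(\alpha,Q)$ put $u_1=\alpha_1/20$ and $u_2=19\alpha_2/20$. Since $Q$ gives equal mass to the two children of the altered node,

$$\tfrac12u_1+\tfrac9{10}u_2\le2\big(\tfrac12u_1+\tfrac1{10}u_2\big).$$

Thus $u_2\le u_1$, and $E_Q[C]\le2(u_1+u_2)\le1/5$. So $\xi(C)\le1/5$ in the altered market.

The two values differ by more than $2/3$. A correct algorithm, run on the unaltered market, must therefore query each of the $2^{T-2}$ candidate nodes with probability at least $1/3$. □

Limiting such bets restores a polynomial bound. For $H\ge1$, let $\xi_H(C)\ge\xi(C)$ be the value of (1) under the additional constraint that $|x+G^\pi-C|\le H$ almost surely under every trial measure.

**Theorem 2** *Let the trial measures be arbitrary, and assume that some martingale measure is equivalent to $\sum_iP^i$. For $0<\varepsilon\le1/3$, a randomized algorithm returns a number $\hat\xi$ such that*
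$$\xi(C)-\varepsilon\le\hat\xi\le\xi_H(C)+\varepsilon$$
*with probability at least $2/3$. It takes $(dH/\varepsilon)^{O(d)}(BTH/\varepsilon)^{O(H^2\varepsilon^{-2}\log(2\lambda))}$ steps.*

*Proof* Delete the nodes that no trial measure charges. For $\alpha\ge0$ and $Q\in\mathcal M$ put

$$\Lambda(\alpha,Q)=\alpha\cdot f+E_Q[C]-H\sum_\omega\big[(P^\alpha-Q)_++(Q-\lambda P^\alpha)_+\big](\omega).$$

If $W=x+G^\pi-C$ satisfies the constraints in (1), then

$$\alpha\cdot f\le E_Q[W]+\sum_\omega\big[(P^\alpha-Q)W_++(Q-\lambda P^\alpha)W_-\big](\omega).$$

Since $E_Q[W]=x-E_Q[C]$, it follows that $\Lambda(\alpha,Q)\le\xi_H(C)$.

Put $\theta=\varepsilon/(16H)$ and $K=\lceil\theta^{-2}\log(2\lambda)\rceil$. Let $\alpha$ range over the vectors whose coordinates are positive multiples of $\theta/d$ and have sum $a\le2$. For each of them, start from $R_1=P^\alpha/a$.

In round $k$, sweep $R_k$ without the upper bounds in (4). The equivalent martingale measure provides a strictly positive feasible point. So (5) and (6) hold with $\beta=0$, and we obtain $Q_k\in\mathcal M$ with $Q_k\ge R_ke^{-G^{\gamma_k}}$. Let $R_{k+1}$ be the tilt of $Q_k$ by $1+\theta g_k$, where

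$$g_k=\frac1{2H}\Big(C+H1_{\{Q_k<P^\alpha\}}-H1_{\{Q_k>\lambda P^\alpha\}}\Big)\in[-1,1].$$

The function $2Hg_k$ is a supergradient of the concave function $\Lambda(\alpha,\cdot)$ at $Q_k$. Define $\bar\Lambda(\alpha)=K^{-1}\sum_k\mathbf E\Lambda(\alpha,Q_k)$, which is at most $\xi_H(C)$.

Suppose that $\xi(C)>-\infty$, and let $(\alpha^*,Q^*)$ solve (2). Some grid point satisfies $\alpha\ge\alpha^*$ and $\|\alpha-\alpha^*\|_1\le\theta$. At this point $\Lambda(\alpha,Q^*)\ge\xi(C)-2H\theta$ and $Q^*\le2\lambda R_1$. Lemma 2 and the inequality $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ give

$$\mathbf E\,E_{Q^*}\Big[\log\frac{R_{k+1}}{R_k}\Big]\ge\theta\,\mathbf E\big[E_{Q^*}[g_k]-E_{Q_k}[g_k]\big]-2\theta^2 .$$

By Jensen's inequality, the left sides sum to at most $\log(2\lambda)$. The supergradient inequality then yields

$$\bar\Lambda(\alpha)\ge\Lambda(\alpha,Q^*)-6H\theta\ge\xi(C)-\varepsilon/2 .$$

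To estimate $\bar\Lambda(\alpha)$, choose $k$ uniformly, and draw $\omega$ from $Q_k$ and $\omega'$ from $R_1$. The variable

$$\alpha\cdot f+C(\omega)-H\Big(1-\frac{\lambda P^\alpha(\omega)}{Q_k(\omega)}\Big)_+-Ha\Big(1-\frac{Q_k(\omega')}{P^\alpha(\omega')}\Big)_+$$

has mean $\bar\Lambda(\alpha)$ and is bounded by $6H$ in absolute value. Its cost is counted as in Proposition 2. By independent repetition, estimate every $\bar\Lambda(\alpha)$ to within $\varepsilon/2$, and return the largest estimate. □

## 8 Conclusions and future research

Under martingale trial measures, the gain–loss bounds of a bounded claim can be approximated to fixed accuracy from a polynomial number of nodes of an exponentially large tree. We determined the degree of this polynomial, as a function of loss aversion, up to a factor of order $\log\log\lambda$. These are worst-case statements in a query model. The constants in the algorithm are large, and markets with a Markov state of small dimension may be much easier.

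Two gaps remain. The first is the factor $\log\log\lambda$. The second is the dependence of the degree on the accuracy: for fixed $\lambda>1$ our bounds place it between orders $\log(1/\varepsilon)$ and $\varepsilon^{-2}\log(1/\varepsilon)$. It would also be useful to combine the hedges of Proposition 2 into one strategy that meets all the floors in (1), since Theorem 1 concerns only the price.
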